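# Exposure-Preserving Logging Policies for Low-Variance Doubly-Robust Estimation under Trust-Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly-robust (DR) estimator for position-biased clicks uses the logging policy only through the expected exposure of each item. Its variance also depends on how items move together between rankings. The published analysis omits this dependence. Under its hypotheses, DR can have $K+1$ times the variance of inverse-propensity-scoring (IPS) on top-$K$ rankings.

We ask whether this excess can be removed by changing the logging policy while keeping every item's exposure exactly the same. Under trust-bias, each rank is a point $(\alpha_k,\beta_k)$ in the plane, so exposure has two coordinates. For every click model with no three distinct points on a line, we determine the optimal worst-case variance constant exactly. It is the largest variation of $\alpha$ along a cycle of a regular triangulation. For points in convex position, as in both click models of the original DR study, the constant is at most $2\max_k\alpha_k$ at every ranking length. Without convexity it can be linear in $K$, even for arbitrarily small trust-bias. If only one coordinate must be kept, random swaps make the published variance formula an upper bound up to the optimal factor two.

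## 1 Introduction

Unbiased learning to rank (LTR) evaluates and optimizes rankers with clicks gathered by a logging policy. For the affine click model, Oosterhuis (2023) introduced a DR estimator that combines IPS with a regression model. That work expresses the variance as a sum of per-item variances. It concludes that DR is no noisier than IPS when every regression estimate lies between zero and twice the true relevance.

However, items compete for ranks, so their exposures are dependent. Two logging policies can give every item the same propensity and click probability, and still produce very different variances. This suggests a design question: *once the exposure of every item has been decided, how small a variance can be guaranteed by choosing which rankings realize it?*

Trust-bias is what makes this question hard. With one exposure per item, exposure can be exchanged between two items at a time. With two, it may be impossible to move any item without moving all of them. Our main contribution is a sampler that preserves both exposures and attains the optimal worst-case variance constant. It needs no knowledge of the target policy, the relevances or the regression model.

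### 1.1 Structure of the Paper

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 examines the existing variance analysis. Section 5 introduces two samplers and their guarantees, which Section 6 applies to the click models of the original study. Section 7 concludes, and the appendices give formal statements and proofs.

## 2 Related Work

The affine click model is due to Vardasbi et al. (2020), who built on Agarwal et al. (2019). The per-item variance decomposition appears in Oosterhuis (2023, Appendices A and C). It also underlies the safe-deployment bound of Gupta et al. (2023, Eq. 22). Oosterhuis and de Rijke (2020) reduce variance by optimizing the logging policy for a given ranker comparison, which changes the exposures.

Prescribed exposures are commonly realized by a Birkhoff–von Neumann decomposition (Singh and Joachims 2018). For one exposure per item, Kletti et al. (2022) give an $O(n^2\log n)$ decomposition for $n$ items. The freedom in choosing a decomposition has been used for diversity (Wang and Joachims 2021) and for avoiding rankings with unknown exposure (Heuss et al. 2022). These methods do not control covariances.

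Our closest technical precedents are pivotal sampling (Deville and Tillé 1998) and dependent rounding (Gandhi et al. 2006; Chekuri et al. 2010; Bansal 2019). From them we take the idea of rounding by a martingale. Chauvet and Ruiz-Gazen (2017) prove that pivotal sampling beats sampling with replacement, and Yamin et al. (2025) use swap rounding to reduce IPS variance. For matchings, Chekuri et al. (2011) obtain dimension-free concentration by giving up a fraction of every marginal.

Our one-exposure sampler assembles classical ingredients. These are the transfers of Hardy et al. (1934), arranged as in Chan and Li (1983), and an inequality of the form that Carlen et al. (2006) proved for uniform permutations. The two-exposure analysis uses regular triangulations (De Loera et al. 2010). Its cell structure is a finite analogue of one in martingale transport (Ghoussoub et al. 2019). To our knowledge, no length-independent variance guarantee was known for exactly preserving two exposures per item.

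## 3 Problem Definition

### 3.1 User Behavior Assumptions

We consider one query with a set $D$ of $n$ items. A ranking $y$ places item $d$ at rank $k(d)$, and $y_k$ denotes the item at rank $k$. An item with relevance $R_d\in[0,1]$ is clicked at rank $k$ with probability
$$\theta_{dk}=\alpha_kR_d+\beta_k,\qquad \alpha_k,\beta_k\ge0,\quad \alpha_k+\beta_k\le1.$$
Only $K$ ranks are displayed, so $\alpha_k=\beta_k=0$ for $k>K$. We assume that clicks are independent given the ranking. Let $A=\max_k\alpha_k$ and $\theta_{\max}=\max_{d,k}\theta_{dk}$.

### 3.2 Logged Click Data

A logging policy $\pi_0$ is a distribution over rankings, and it produces $N$ independent interactions. Up to an additive constant, the DR estimate is the sample mean of $\sum_dZ_d$, where
$$Z_d=u_d\big(c(d)-\hat\alpha_{k(d)}\hat R_d-\hat\beta_{k(d)}\big).$$
Here $c(d)$ is the click indicator and $\hat R_d$ is the regression estimate. The weight $u_d=\hat\omega_d/\hat\rho_d$ divides the item's weight under the target policy by its possibly clipped propensity. IPS is the case $\hat R=0$.

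As in the original theory, $u$ and all estimates are fixed independently of the logged sample. The original variance guarantee is stated under the condition
$$\hat\alpha=\alpha\ \land\ \hat\beta=\beta\ \land\ \big(\forall d,\ 0\le\hat R_d\le2R_d\big).\tag{$\star$}$$

### 3.3 Definition of the Design Goal

Let $v_k=(\alpha_k,\beta_k)$. The *exposure* of item $d$ is $r_d=\mathbb E_{\pi_0}[v_{k(d)}]$. Its first coordinate is the propensity $\rho_d$. A *twin* of $\pi_0$ is a policy with the same $r_d$ for every item.

Whatever the relevances are, twins give each item the same click probability $\bar\theta_d=\mathbb E[\theta_{dk(d)}]$. They give users the same expected number of clicks on preferred items (ECP). With correct bias parameters, they also give DR the same bias. Our goal is a single twin that has low variance for all $u$, $R$ and $\hat R$.

## 4 Background: The Variance of Doubly-Robust Estimation

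The DR estimator has variance $V/N$, where $V=\mathbb V[\sum_dZ_d]$. The published formula replaces $V$ by $V_{\rm item}=\sum_d\mathbb V[Z_d]$. Define
$$f_d(k)=\mathbb E[Z_d\mid k(d)=k],\qquad V_{\rm click}=\sum_du_d^2\,\mathbb E\big[\theta_{dk(d)}(1-\theta_{dk(d)})\big].$$
Conditioning on the ranking gives
$$V=V_{\rm click}+\underbrace{\mathbb V\Big[\sum_df_d(k(d))\Big]}_{\text{variance from the ranking}},\qquad V_{\rm item}=V_{\rm click}+\sum_d\mathbb V[f_d(k(d))].\tag1$$
With correct bias parameters, $f_d(k)=x_d\alpha_k$, where $x_d=u_d(R_d-\hat R_d)$.

A benchmark shared by all twins is
$$B=\sum_du_d^2\,\bar\theta_d,\qquad\text{which satisfies}\qquad(1-\theta_{\max})B\le V_{\rm click}\le B.\tag2$$
Under $(\star)$ we have $|x_d|\le u_dR_d$, and hence $\sum_dx_d^2\rho_d\le B$. Cauchy–Schwarz then gives, for every policy,
$$V\le\Big(1+\sum_k\alpha_k\Big)B.\tag3$$

The growth with ranking length in (3) does occur. Take two groups of $K$ items, with $\alpha_k=1$ and $\beta_k=0$ for $k\le K$. Let a fair coin decide which group is displayed, and evaluate this policy itself, so that $u_d=1$. Put $R_d=1/2$ for all items, with $\hat R_d=0$ in the first group and $\hat R_d=1$ in the second. Condition $(\star)$ holds, but
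$$V_{\rm IPS}=\frac K4,\qquad V_{\rm DR}=\frac{K(K+1)}4,\qquad V_{\rm item}=\frac{3K}8,\qquad B=\frac K2.\tag4$$
Thus both the variance formula and the guarantee $V_{\rm DR}\le V_{\rm IPS}$ fail. The original unbiasedness results are unaffected.

If the two groups instead have relevances one and zero, then $V_{\rm IPS}=K^2/4$. For $K\ge5$ this exceeds the bound $\sum_du_d^2\rho_d=K$ of Gupta et al. (2023, Theorem 4.1).

## 5 Method: Exposure-Preserving Logging Policies

### 5.1 Preserving One Exposure with Random Swaps

Fix rank weights $w_1,\dots,w_n$ and targets $\mu_d=\mathbb E_{\pi_0}[w_{k(d)}]$. We build a network of $n$ wires. Wire $k$ initially carries rank $k$ and has *value* $w_k$. For each item $d$ but the last, in decreasing order of $\mu_d$:

1. Sort the unassigned wires by value, and find two adjacent ones with values $s\ge\mu_d\ge s'$.
2. Add a gate that swaps their contents with probability $(s-\mu_d)/(s-s')$, taken as zero if $s=s'$.
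3. Assign the first wire to $d$, and give the second the value $s+s'-\mu_d$.

The last item receives the remaining wire. To sample a ranking, run the gates independently and give each item the rank on its wire. Step 3 keeps the values sorted, so construction takes $O(n\log n)$ operations. Each sample takes $O(n)$.

Appendix A shows that this policy meets every target and satisfies
$$\underbrace{V\le2V_{\rm item}}_{\text{even with incorrect }\hat\alpha,\ \hat\beta},\qquad\qquad(\star)\longrightarrow V\le B.\tag5$$
Both constants are optimal. The second bound restores the per-query inequality used by Gupta et al. By (2), it also gives $V_{\rm DR}\le V_{\rm IPS}/(1-\theta_{\max})$.

Choosing $w=\alpha$ preserves the propensities, and choosing $w=\alpha+\beta$ preserves ECP. If $\beta_k$ is an affine function of $\alpha_k$, for instance without trust-bias, then $w=\alpha$ yields a twin. General trust-bias needs a different method.

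### 5.2 Preserving Both Exposures with Shortest Cycles

Let $\mathcal P$ be the set of distinct points $v_k$, and write $\alpha(p)$ for the first coordinate of a point $p$. The exposure vectors $r=(r_d)_d$ of all policies form a polytope $Q$. For $r\in Q$, let $S_d(r)$ be the set of points at which some policy with exposures $r$ places $d$ with positive probability. Let $G(r)$ be the bipartite graph that joins each $d$ to $S_d(r)$.

Starting from the exposures of $\pi_0$, repeat the following until every $S_d(r)$ is a single point:

1. Find a shortest cycle $p_1,d_1,p_2,d_2,\dots,p_L,d_L$ of $G(r)$, with $p_{L+1}=p_1$.
2. Set $\delta_{d_i}=p_{i+1}-p_i$, and $\delta_d=0$ for all other items.
3. Find the maximal interval $[t_-,t_+]$ on which $r+t\delta\in Q$.
4. Draw $t\in\{t_-,t_+\}$ with mean zero, and replace $r$ by $r+t\delta$.

Finally, place every item at a rank corresponding to its point. We call the resulting twin $\pi^*$. Each round moves to a lower-dimensional face of $Q$, so there are at most $2(n-1)$ rounds. Both $G(r)$ and $t_\pm$ are found by linear programming.

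### 5.3 Theoretical Properties of the Shortest-Cycle Policy

Give each point of a finite set $X\subset\mathbb R^2$ a height $h$. A subset of $X$ is *exposed* if some affine function equals $h$ on it and is strictly below $h$ on the rest of $X$.

Distinct points $q_1,\dots,q_L\in\mathcal P$, with $L\ge2$ and $q_{L+1}=q_1$, form a *regular cycle* if some heights on these points expose every pair $\{q_i,q_{i+1}\}$. Geometrically, the cycle runs along the lower convex hull of its lifted vertices. Define
$$\Lambda=\max_{\text{regular cycles}}\ \sum_{i=1}^L\big|\alpha(q_{i+1})-\alpha(q_i)\big|,$$
with $\Lambda=0$ if $\mathcal P$ is a single point.

Let $a_d$ and $b_d$ be the smallest and largest values of $\alpha$ on $S_d(r)$. The *spread* of item $d$ is
$$\psi_d=\frac{(b_d-\rho_d)(\rho_d-a_d)}{b_d-a_d}\le\rho_d,$$
with $\psi_d=0$ if $a_d=b_d$. It is half the largest mean absolute deviation of a variable on $[a_d,b_d]$ with mean $\rho_d$.

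**The optimal constant.** Suppose that $\mathcal P$ is in *general position*, meaning that no three of its points are collinear. Theorem B.4 proves that
$$\forall x\in\mathbb R^D,\qquad\mathbb V_{\pi^*}\Big[\sum_dx_d\alpha_{k(d)}\Big]\le\Lambda\sum_dx_d^2\psi_d.\tag6$$
Theorem D.1 proves that, for each such click model, no method of choosing twins can guarantee a smaller constant.

**Convex click models.** Call a click model *convex* if all points of $\mathcal P$ lie on the boundary of their convex hull. With or without general position, Corollary C.2 gives
$$\big(\text{convex click model}\ \land\ (\star)\big)\longrightarrow V\le(1+2A)B\le3B.\tag7$$
This replaces the total $\sum_k\alpha_k$ in (3) by twice its largest term.

If $\theta_{\max}<1$, then (2) shows that this variance is at most $(1+2A)/(1-\theta_{\max})$ times each of the following:

- the value of the published formula;
- the variance of IPS;
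- the variance under the best twin, even one chosen with knowledge of $u$, $R$ and $\hat R$.

**Limits.** Convexity cannot simply be dropped. Proposition D.2 gives decreasing $\alpha$ and arbitrarily small decreasing $\beta$, together with a policy whose twins all have $V\ge KB/16$ under $(\star)$. Proposition D.3 shows that preserving a third exposure can force linear growth even in a convex model.

## 6 Results for the Click Models of the Original Study

Both click models simulated by Oosterhuis (2023) are convex.

**Top-5 setting.** The parameters are $\alpha=(.35,.53,.55,.54,.52)$ and $\beta=(.65,.26,.15,.11,.08)$. In hundredths, the polygon $0,v_1,\dots,v_5$ has edge vectors
$$(35,65),\ (18,-39),\ (2,-11),\ (-1,-4),\ (-2,-3),\ (-52,-8).$$
Their consecutive cross products are $-2535,-120,-19,-5,-140,-3100$. All turns have the same sign, and $\beta$ rises along only one edge, so the polygon is strictly convex. Hence (7) gives $V\le2.1B$, where (3) gives $3.49B$.

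**Full-ranking setting.** With $z=1/(k+4)$, the parameters satisfy
$$\alpha_k+\beta_k=25z^2,\qquad\beta_k-0.1(\alpha_k+\beta_k)=\frac{300z^3}{1+16z}.$$
The points are therefore a linear image of points on the curve $(X,Y)=(z^2,\,z^3/(1+16z))$. This curve is strictly convex, because
$$\frac{d}{dz}\frac{dY}{dX}=\frac{3+16z}{2(1+16z)^3}>0.$$
Since $A=\alpha_1<0.33$, we obtain $V\le1.66B$ at every ranking length.

## 7 Conclusion

Exposure does not determine the variance of DR estimation. We have found the optimal worst-case guarantee that can be obtained without changing any exposure, for every click model in general position. For convex click models, the guarantee is independent of ranking length.

Our results are theoretical, and we report no experiments. They do not cover propensities estimated from the evaluation sample itself. The two-exposure sampler requires known bias parameters, and we have not analyzed its bit complexity. A fast combinatorial version for convex models would be a useful next step.

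## Appendices

## A Variance of the Swap Policy

**Lemma A.1.** *The construction of Section 5.1 is well defined, and its policy has $\mathbb E[w_{k(d)}]=\mu_d$ for every $d$.*

*Proof.* The vector $\mu$ is the image of $w$ under a doubly stochastic matrix. Hence $w$ majorizes $\mu$: their sums agree, and the decreasing partial sums of $w$ dominate those of $\mu$. We show that this relation persists.

Let the remaining values be $s_1\ge\dots\ge s_m$ and the remaining targets be $\mu_1\ge\dots\ge\mu_m$. Majorization gives $s_1\ge\mu_1\ge s_m$, so some $j$ has $s_j\ge\mu_1\ge s_{j+1}$. Replace these two values by $s_j+s_{j+1}-\mu_1$.

For $i<j$, the $i$ largest new values sum to at least $i\mu_1$. For $i\ge j$, they sum to $s_1+\dots+s_{i+1}-\mu_1$. Both quantities are at least $\mu_2+\dots+\mu_{i+1}$, and the totals still agree.

Each gate is independent of the contents of its wires. By induction, the value of a wire is therefore the expected weight of its content, and the wire assigned to $d$ has expected weight $\mu_d$. ∎

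**Theorem A.2.** *Under any network of independent swaps, for all real functions $f_d$, non-negative functions $\varphi_d$ and reals $x_d$:*

1. $\mathbb V[\sum_df_d(k(d))]\le2\sum_d\mathbb V[f_d(k(d))]$;
2. $\mathbb E[\prod_d\varphi_d(k(d))]\le\prod_d\mathbb E[\varphi_d(k(d))^2]^{1/2}$;
3. $\mathbb V[\sum_dx_d\alpha_{k(d)}]\le\sum_dx_d^2\,\mathbb E[\alpha_{k(d)}^2]$.

*Proof.* Reveal the gates in reverse order, tracing each item back towards its rank. The conditional law of an item's rank depends only on its current wire. Each gate therefore changes this law for at most two items.

For (1), consider the Doob martingales of the $f_d(k(d))$. At most two increments are nonzero at each gate, and $(\Delta+\Delta')^2\le2\Delta^2+2\Delta'^2$. Take expectations and sum over the gates.

For (2), Cauchy–Schwarz on the two changing factors shows that $\prod_d\mathbb E[\varphi_d(k(d))^2\mid\text{revealed gates}]^{1/2}$ is a supermartingale.

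For (3), write the sum as $\sum_k\alpha_kx_{y_k}$ and reveal the gates in forward order. At a gate carrying ranks $k$ and $k'$, only the martingales of $x_{y_k}$ and $x_{y_{k'}}$ change. The two ranks occupy the same pair of wires under either outcome, so the increments are $\Delta$ and $-\Delta$. Since $(\alpha_k-\alpha_{k'})^2\le\alpha_k^2+\alpha_{k'}^2$, summation gives
$$\mathbb V\Big[\sum_k\alpha_kx_{y_k}\Big]\le\sum_k\alpha_k^2\,\mathbb V[x_{y_k}]\le\sum_k\alpha_k^2\,\mathbb E[x_{y_k}^2]=\sum_dx_d^2\,\mathbb E[\alpha_{k(d)}^2].\qquad∎$$

**Corollary A.3.** *The swap policy satisfies (5), and neither constant can be improved by any choice of twins. Moreover, $\mathbb E[e^{\lambda\sum_dZ_d}]\le\prod_d\mathbb E[e^{2\lambda Z_d}]^{1/2}$ for all real $\lambda$.*

*Proof.* Part (1) and Eq. (1) give $V\le2V_{\rm item}$. Under $(\star)$ we have $|x_d|\alpha_k\le u_d\theta_{dk}$, so part (3) gives $V\le V_{\rm click}+\sum_du_d^2\,\mathbb E[\theta_{dk(d)}^2]=B$. The last claim follows from part (2) with $\varphi_d(k)=\mathbb E[e^{\lambda Z_d}\mid k(d)=k]$ and Jensen's inequality.

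For $K=1$, the policy of example (4) is its own only twin and has $V=B$. Changing to $R=(1,0)$ and $\hat R=(0,1)$ gives $V=1=2V_{\rm item}$. ∎

## B Variance of the Shortest-Cycle Policy

The arguments in this appendix apply to arbitrary points $v_k\in\mathbb R^2$. Let $m_p$ be the number of ranks with $v_k=p$. Let $F(r)$ be the set of non-negative $D\times\mathcal P$ matrices $M$ with
$$\sum_pM_{dp}=1,\qquad\sum_pM_{dp}\,p=r_d,\qquad\sum_dM_{dp}=m_p.$$
By the Birkhoff–von Neumann theorem, these are exactly the item-to-point marginals of the policies with exposures $r$.

**Lemma B.1.** *For $r\in Q$, some $M\in F(r)$ has support exactly $G(r)$. Furthermore, a single height function $h$ on $\mathcal P$ exposes every $S_d(r)$.*

*Proof.* The Goldman–Tucker (1956) theorem states that a solvable linear program in standard form has a strictly complementary optimal primal–dual pair. That is, exactly one of each variable and its dual slack is positive.

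Apply it to the minimization of zero over $F(r)$. The dual slacks have the form $h(p)-g_d(p)\ge0$, with $g_d$ affine. Every feasible matrix is optimal, so it vanishes wherever the slack is positive. The strictly complementary matrix is positive everywhere else. ∎

**Lemma B.2.** *If some $|S_d(r)|\ge2$, then $G(r)$ contains a cycle. A round of the sampler has $t_-<0<t_+$, and both graphs $G(r+t_\pm\delta)$ are proper subgraphs of $G(r)$.*

*Proof.* The matrix of Lemma B.1 has a fractional entry. Its row and column sums are integers, so no row or column has exactly one fractional entry. The fractional entries therefore contain a cycle.

Along any cycle of $G(r)$, adding $t$ to $M_{d_ip_{i+1}}$ and subtracting $t$ from $M_{d_ip_i}$ gives a matrix in $F(r+t\delta)$ for small $|t|$. Hence $t_-<0<t_+$. Both are finite because $Q$ is bounded and $\delta\ne0$.

The point $r$ is a proper convex combination of the two endpoints. Combining their matrices shows that their graphs are subgraphs of $G(r)$. If either graph still contained the cycle, the interval could be extended. ∎

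We will use the following observation: *every side of an exposed triangle is exposed.* To see this, take an affine function that vanishes on the side and is positive at the third vertex. Subtract a small multiple of it from the function exposing the triangle.

**Lemma B.3.** *If $\mathcal P$ is in general position, every shortest cycle of $G(r)$ satisfies $\sum_{i=1}^L(b_{d_i}-a_{d_i})\le\Lambda$.*

*Proof.* Any two distinct points form a regular cycle. So $\Lambda$ is at least twice the range of $\alpha$, which settles $L=2$.

Let $L\ge3$ and write $S_i=S_{d_i}(r)$. No two items share two points, since that would give a shorter cycle. Thus consecutive sets meet only in their common cycle point. Distances along a shortest cycle equal graph distances, so non-consecutive sets are disjoint.

Let $Y_i\subseteq S_i$ consist of $p_i$, $p_{i+1}$, a minimizer of $\alpha$ on $S_i$ and a maximizer of $\alpha$ on $S_i$. We claim that some path from $p_i$ to $p_{i+1}$ visits each point of $Y_i$ once and has all its edges exposed by heights $h_i$ on $Y_i$. There are three cases.

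- *At most three points.* Take $h_i=0$.
- *Four points, one inside the triangle of the others.* Give the inner point height $-1$ and the others height $0$. This exposes three triangles, and hence all six segments.
- *Four points in convex position.* Let $s,s'$ be the points other than $p_i,p_{i+1}$. At least one of the paths $p_i,s,s',p_{i+1}$ and $p_i,s',s,p_{i+1}$ uses at most one diagonal. Give height $0$ to the ends of that diagonal, or of either diagonal if none is used, and height $1$ to the other two points. This exposes the diagonal and all four sides.

After subtracting an affine function, we may assume $h_i(p_i)=h_i(p_{i+1})=0$. The $h_i$ then define a single function $\tilde h$ on $Y=\bigcup_iY_i$. The paths join into a cycle of distinct points.

This cycle is regular. Take $h$ and $g_d$ from Lemma B.1, and let $g_e$ be the affine function that exposes an edge $e$ of the $i$th path under $h_i$. Compare $g_{d_i}+\eta g_e$ with the heights $h+\eta\tilde h$. On $Y_i$ the gap is $\eta(h_i-g_e)$, which is zero on $e$ and positive elsewhere. The set $Y\setminus Y_i$ is disjoint from $S_i$, so the gap there is positive for small $\eta>0$.

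The $i$th path visits both extremes of $\alpha$ on $S_i$. Its variation is therefore at least $b_{d_i}-a_{d_i}$, and summing proves the lemma. ∎

**Theorem B.4.** *If $\mathcal P$ is in general position, then for every $\pi_0$ the policy $\pi^*$ is a twin of $\pi_0$ and satisfies (6).*

*Proof.* We use induction on the number of edges of $G(r)$. If all $S_d(r)$ are singletons, the exposures are realized deterministically and the variance is zero. Otherwise, perform one round. By Lemma B.2, the induction hypothesis applies to both outcomes. Since $\mathbb E[t]=0$, the final policy has exposures $r$.

Let $\epsilon_d$ be the first coordinate of $\delta_d$. Let $J$ be the set of items on the cycle with $a_d<b_d$, so that $\epsilon_d=0$ outside $J$. Cauchy–Schwarz and Lemma B.3 give
$$\Big(\sum_dx_d\epsilon_d\Big)^2\le\sum_{d\in J}(b_d-a_d)\sum_{d\in J}\frac{x_d^2\epsilon_d^2}{b_d-a_d}\le\Lambda\sum_{d\in J}\frac{x_d^2\epsilon_d^2}{b_d-a_d}.\tag8$$

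The spread has the form $\xi\zeta/(\xi+\zeta)$, with $\xi=b_d-\rho_d$ and $\zeta=\rho_d-a_d$. So for fixed $\rho_d$, it cannot increase when $[a_d,b_d]$ shrinks. By Lemma B.2, these intervals only shrink. For a fixed interval, the spread is quadratic in $\rho_d$ with leading coefficient $-1/(b_d-a_d)$. Hence
$$\mathbb E[\psi_d(r+t\delta)]\le\psi_d(r)-\frac{\mathbb E[t^2]\,\epsilon_d^2}{b_d-a_d}\qquad(d\in J),\tag9$$
while $\psi_d(r+t\delta)\le\psi_d(r)$ for $d\notin J$.

The law of total variance and the induction hypothesis give
$$\mathbb V\Big[\sum_dx_d\alpha_{k(d)}\Big]\le\mathbb E[t^2]\Big(\sum_dx_d\epsilon_d\Big)^2+\Lambda\sum_dx_d^2\,\mathbb E[\psi_d(r+t\delta)].$$
By (8) and (9), the right-hand side is at most $\Lambda\sum_dx_d^2\psi_d(r)$. ∎

## C Convex Click Models

**Lemma C.1.** *If $\mathcal P$ is in strictly convex position, then $\Lambda=2(\max_k\alpha_k-\min_k\alpha_k)$.*

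*Proof.* Let two vertex-disjoint edges of a regular cycle be exposed by the affine functions $g$ and $g'$. Then $g>g'$ along the first edge and $g'>g$ along the second, so the edges cannot cross.

Suppose that an edge had cycle vertices on both sides of its line. The path through the remaining vertices would contain an edge joining the two sides. By convex position, this edge would cross the first. Every regular cycle is therefore a convex polygon or a doubled segment.

Along such a cycle, the variation of $\alpha$ is twice its range on the cycle. A minimizer and a maximizer of $\alpha$ give equality. ∎

**Corollary C.2.** *In a convex click model, every policy has a twin with*
$$\forall x\in\mathbb R^D,\qquad\mathbb V\Big[\sum_dx_d\alpha_{k(d)}\Big]\le2\sum_dx_d^2\,\rho_d(A-\rho_d).$$
*This twin satisfies (7).*

*Proof.* Let $a=\min_k\alpha_k$. In strictly convex position, Lemma C.1 and the monotonicity of the spread give $\Lambda\psi_d\le2(A-\rho_d)(\rho_d-a)$. Theorem B.4 then bounds the variance by $2\sum_dx_d^2(A-\rho_d)(\rho_d-a)$.

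Otherwise, bend each side of the hull slightly outward, moving its points along, to reach strictly convex position. Apply the same bound to $\pi_0$ with the perturbed points. The set of policies is compact, so the resulting policies have a limit point as the bending vanishes. By continuity, this limit is a twin and obeys the bound for every $x$.

The first claim now follows from $a\ge0$. Eq. (7) follows from (1), $V_{\rm click}\le B$ and $\sum_dx_d^2\rho_d\le B$. ∎

## D Lower Bounds for All Twins

Given a regular cycle $q_1,\dots,q_L$, choose one rank at each $q_i$ and choose items $d_1,\dots,d_L$. The *rotation policy* tosses one fair coin and places either every $d_i$ at $q_i$ or every $d_i$ at $q_{i+1}$. All other items have fixed ranks.

**Theorem D.1.** *If $\mathcal P$ is in general position, all twins of a rotation policy give $(v_{k(d)})_d$ the same joint distribution. Consequently, the constant $\Lambda$ in (6) is optimal.*

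*Proof.* Let $g_i$ expose $\{q_i,q_{i+1}\}$ under heights $h$. Let $\ell_i$ be a nonzero affine function that vanishes at both points. For small $\eta>0$, the convex function
$$H=\max_i\big(g_i+\eta|\ell_i|\big)$$
equals $h$ on the cycle. By general position, $H-g_i$ is positive on $\mathcal P$ except at $q_i$ and $q_{i+1}$, where it is zero.

Set $\gamma_{d_i}=g_i$. For every other item, let $\gamma_d$ be an affine function supporting $H$ at $r_d$. Under any twin,
$$\sum_d\mathbb E\big[(H-\gamma_d)(v_{k(d)})\big]=\sum_kH(v_k)-\sum_d\gamma_d(r_d).$$
The right-hand side does not depend on the twin, and the rotation policy makes it zero. All terms on the left are non-negative. So every twin confines $d_i$ to $\{q_i,q_{i+1}\}$, and the exposure of $d_i$ forces equal probabilities.

The sum $\sum_d\mathbb E\|v_{k(d)}-r_d\|^2=\sum_k\|v_k\|^2-\sum_d\|r_d\|^2$ is also the same for all twins. The items $d_i$ already account for all of it, so the other items stay at their fixed points. Thus the $d_i$ occupy each $q_i$ exactly once, which leaves only the two outcomes of the rotation.

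Now take a cycle that attains $\Lambda$, and let $\Delta_i=\alpha(q_{i+1})-\alpha(q_i)$. Put $x_{d_i}=\operatorname{sign}\Delta_i$, and $x_d=0$ elsewhere. Every twin has $\mathbb V[\sum_dx_d\alpha_{k(d)}]=\Lambda^2/4$. Since $\psi_{d_i}=|\Delta_i|/4$, we also have $\sum_dx_d^2\psi_d=\Lambda/4$. ∎

**Proposition D.2.** *Let $K$ be even, $n=K+1$ and $\alpha_k=(K+1-k)/(K+1)$. There are arbitrarily small decreasing $\beta$, a logging policy and an instance satisfying $(\star)$ for which every twin has $V\ge KB/16$.*

*Proof.* For $k\le K$, put $\beta_k=s_k\alpha_k$, with small positive slopes that increase along the order
$$1,\ K,\ 2,\ K-1,\ \dots,\ K/2,\ K/2+1.$$
Choose their ratios close to one, so that $\beta$ decreases. Choose them generically, so that $\mathcal P$ is in general position. Consider the cycle that starts at the origin and follows this order.

Use the heights $h(\alpha,\beta)=\beta^2/\alpha$, with $h(0)=0$. For consecutive slopes $s<s'$,
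$$h(v_k)-\big((s+s')\beta_k-ss'\alpha_k\big)=\alpha_k(s_k-s)(s_k-s').$$
This exposes the triangle formed by the origin and the two points with these slopes. Every edge of the cycle is a side of such a triangle, so the cycle is regular. Its variation is
$$\frac{K+K(K-1)/2+K/2}{K+1}>\frac K2.$$

Take its rotation policy as both logging and target policy, without clipping. Then $1\le u_d\le1+\max_ks_k$. Put $R_d=1/2$, and choose $\hat R_{d_i}\in\{0,1\}$ so that $x_{d_i}$ has the sign of $\Delta_i$.

By Theorem D.1, every twin has $V\ge(\sum_i|\Delta_i|)^2/16>K^2/64$, with a margin independent of the slopes. As the slopes vanish, $B\to\frac12\sum_k\alpha_k=K/4$. ∎

**Proposition D.3.** *Let $n=K\ge2$, $z_k=(K+1-k)/K$ and $v_k=(z_k/2,\,z_k^2/2)$, which is a convex model. If twins must also preserve $\mathbb E[z_{k(d)}^3]$, there is an instance satisfying $(\star)$ in which every twin has $V=\Omega(K)\,B$.*

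*Proof.* Rotate all items along the cyclic order of ranks $1,K,2,K-1,\dots$ with one fair coin. Let $\xi_d$ and $\zeta_d$ be the two values of $z$ that item $d$ takes, and consider
$$\sum_d\mathbb E\big[(z_{k(d)}-\xi_d)^2(z_{k(d)}-\zeta_d)^2\big].$$
Because $\sum_dz_{k(d)}^4$ is constant, this sum is determined by the three preserved moments of each item. It is therefore zero for every twin. Each item stays on its two ranks, so the policy is its own only twin.

The variation of $\alpha$ along the cycle is at least $(K-1)/4$. Choose the target policy, $R$ and $\hat R$ as in Proposition D.2, so that $1\le u_d\le2$. Then $V\ge(K-1)^2/256$ and $B\le4K$. ∎
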